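# Nonnegative Optimism Characterizes Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimism of a procedure is its expected testing error minus its expected training error. It is nonnegative for loss minimization, and we prove a converse. Consider any continuous, permutation-invariant, nondegenerate procedure for fitting $d\ge2$ regression coefficients. Its optimism is nonnegative for every sample of independent observations if and only if it solves the normal equations with a fixed monotone regularizer. Rotation invariance and a signal-free fixed-design optimism then single out kernel ridge regression. For i.i.d. samples we characterize the full-batch procedures with bivariate responses, the general-purpose optimizers, the spectral filters and the posterior means whose optimism is never negative. Early-stopped gradient flow is not among them. For linear models and for ReLU networks, its expected training error can exceed its expected testing error by any factor.

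Keywords: optimism, random design, kernel ridge regression, implicit regularization, monotone operators.

## 1 Introduction and Backgrounds

### 1.1 The Sign of the Optimism

Luo and Zhu (2025) use scaled optimism to compare the complexity of linear models, kernel models and trained neural networks. Such a measure ought to be nonnegative. Their Proposition 2 shows that it is when the training loss is minimized over a fixed class. They point out that the argument breaks down for a network that has not reached a minimizer, and they suggest that regularization may also change the sign. This leaves a basic question: *for which procedures is the training error guaranteed to be optimistic?*

For a fixed design the requirement is weak. By the covariance formula (Efron, 2004), it suffices that each fitted value be nondecreasing in its own response. For random designs, positivity is known in particular cases, including least squares (Rosset and Tibshirani, 2020) and a random draw from a Gibbs posterior (Aminian et al., 2021). In the other direction, Koren et al. (2022) constructed convex problems on which one-pass stochastic gradient descent has a much larger training error than testing error. We know of no earlier characterization.

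The question is tied to implicit regularization. Early stopping resembles ridge regression in risk (Ali et al., 2019), but gradient methods cannot always be described by a penalty (Dauber et al., 2020; Vardi and Shamir, 2021). We show that the existence of a data-independent regularizer is *equivalent* to nonnegative optimism.

### 1.2 Training and Testing Errors

An observation is $z=(x,y)\in\mathbb R^d\times\mathbb R$. Its loss and its *score* at $\beta\in\mathbb R^d$ are
$$\ell_z(\beta)=(y-x\cdot\beta)^2,\qquad g_z(\beta)=(y-x\cdot\beta)\,x .$$
A sample $S=(z_1,\dots,z_n)$ has design matrix $X$, response vector $\mathbf y$ and average loss $L_S=n^{-1}\sum_i\ell_{z_i}$. A *procedure* is a deterministic map $A$ from samples to $\mathbb R^d$. For a random sample $S$ with an independent copy $S'$, put
$$\mathrm{Err}T=\mathbb E\,L_S(A(S)),\qquad \mathrm{Err}R=\mathbb E\,L_{S'}(A(S)),\qquad \mathrm{Opt}=\mathrm{Err}R-\mathrm{Err}T .$$

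We call $A$ **optimistic** if $\mathrm{Opt}\ge0$ whenever $z_1,\dots,z_n$ are independent with finite supports. Their laws may differ. This covers the fixed-X setting, the random-X setting and the stratified designs between them. We call $A$ **i.i.d.-optimistic** if this is required only for identically distributed observations. Both definitions make sense for any loss.

### 1.3 Regularized Linear Regression

A set-valued map $M$ on $\mathbb R^d$, identified with its graph, is *monotone* if $(g-g')\cdot(\beta-\beta')\ge0$ for all $g\in M(\beta)$ and $g'\in M(\beta')$. It is *maximal* if it has no proper monotone extension. The normal equations regularized by $M$ are
$$X^T(\mathbf y-X\beta)\in M(\beta).\tag{1.1}$$
Ridge regression has $M(\beta)=\lambda\beta$. Any convex penalty or constraint gives an example through its subdifferential. The map $M(\beta)=\Lambda\beta$ is monotone whenever $\Lambda+\Lambda^T\succeq0$, and it is not a subdifferential unless $\Lambda$ is symmetric.

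Section 2 reduces positivity to a deterministic inequality. Section 3 states the results, Section 4 discusses them, and the appendices contain the proofs.

## 2 Positivity of Optimism

Sufficiency follows from the usual symmetrization, as in Proposition 2 of Luo and Zhu (2025).

**Proposition 1.** (Positivity) *Let $S$ have any joint law for which both errors are finite.*

1. *If $A(S)$ always minimizes $L_S+\Omega$ for a fixed penalty $\Omega\not\equiv\infty$, then $\mathrm{Opt}\ge0$, for any loss.*
2. *If $A(S)$ always solves (1.1) for a fixed monotone $M$, then $\mathrm{Opt}\ge n^{-1}\mathbb E\|X(A(S)-A(S'))\|^2\ge0$.*

*Proof.* See Appendix A. ∎

In particular, a fixed ridge penalty never makes the expected optimism negative.

Suppose now that two samples differ in one entry, which is $z$ in the first and $z'$ in the second. Let $\beta$ and $\beta'$ be the two fits. The *exchange inequality* is
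$$(\ell_{z'}-\ell_z)(\beta')\le(\ell_{z'}-\ell_z)(\beta).\tag{2.1}$$

**Proposition 2.** *For any loss:*

1. *A procedure is optimistic if and only if (2.1) always holds.*
2. *A permutation-invariant, i.i.d.-optimistic procedure satisfies (2.1) whenever the first sample is $(z,\dots,z)$.*

*Proof.* See Appendix A. ∎

If observations are viewed as agents and fits as outcomes, (2.1) is the *weak monotonicity* of mechanism design. Roberts (1979) proved that, with unrestricted valuations on a finite set of at least three outcomes, an implementable rule onto that set optimizes a weighted sum of valuations plus a fixed function. Restricted valuations are known to be harder (Lavi et al., 2003; Carbajal et al., 2013), and squared losses form only a $(d+1)$-parameter family. Our main theorem is an analogue of Roberts' theorem for this family. Incentives in regression were studied for a different purpose by Dekel et al. (2010).

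## 3 Procedures with Nonnegative Optimism

### 3.1 Theoretical Results

**Assumptions A1.** The dimension is $d\ge2$. The procedure $A$ is continuous and invariant under permutations of the sample. For at least one choice of $z_2,\dots,z_n$, the set $\{A(z_1,z_2,\dots,z_n):z_1\}$ is not contained in an affine hyperplane.

We assume no linearity, differentiability or connection with an optimization problem. The sample size $n$ is arbitrary and fixed.

**Theorem 3.** *Under Assumptions A1, the following are equivalent.*

1. *$A$ is optimistic.*
2. *There is a maximal monotone $M$, not depending on the data, such that $A(S)$ is the unique solution of (1.1) for every $S$.*
3. *$\mathrm{Opt}\ge n^{-1}\mathbb E\|X(A(S)-A(S'))\|^2$ for every joint law of the sample with finite errors, including laws with dependent observations.*

*Proof.* See Appendix B. ∎

Thus a guarantee about one sign forces the procedure to use the data only through the sum of the scores at its own output.

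If a procedure satisfying A1 is not of this form, it violates (2.1). By continuity, the $n+1$ inputs involved can be made distinct, and their responses then lie on one smooth signal. So negative optimism already occurs with $n-1$ fixed design points and one random design point.

A kernel method sees feature vectors only through inner products, so it commutes with orthogonal maps. When $d>n$ every Gram matrix occurs, and the next result applies to such methods whatever the kernel.

**Corollary 4.** *Let $A$ be optimistic and satisfy A1. Suppose that replacing each $x_i$ by $Ux_i$ replaces the fit by $UA(S)$, for every orthogonal $U$. Then*
$$A(S)=\arg\min_\beta\ \|\mathbf y-X\beta\|^2+2\,\omega(\|\beta\|)$$
*for a fixed even convex function $\omega$, possibly taking the value $\infty$. If also the fixed-design optimism under $N(0,\sigma^2)$ noise does not depend on the signal, for some $\sigma>0$, then $A$ is ridge regression with a fixed $\lambda>0$.*

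*Proof.* See Appendix C. ∎

Positivity and a signal-free fixed-design optimism are two properties that Luo and Zhu (2025) record for least squares. In this class of procedures they characterize kernel ridge regression.

**Remark 5.** The dimension and nondegeneracy conditions cannot be removed. For $d=1$ and $n\ge2$, let $A(S)=\max_i x_iy_i/(1+x_i^2)$. Given the other entries, this minimizes $\ell_{z_i}(\beta)+\beta^2$ over a half-line, so it satisfies (2.1). It is not of the form (1.1), because the total score is unbounded below at every output. Using this rule along one coordinate axis gives a degenerate example in any dimension.

### 3.2 More Theoretical Results

We now restrict attention to i.i.d. samples. For arbitrary procedures this loses the characterization.

**Proposition 6.** *For $n,d\ge2$, there is an i.i.d.-optimistic procedure that satisfies A1 and is not of the form (1.1).*

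*Proof.* See Appendix D. ∎

The characterization returns for full-batch procedures, which see the data only through the function $L_S$.

**Assumptions A2.** Responses are bivariate. An observation is a $2\times(d+1)$ matrix $Z$ with rows of the form $(x,y)$, and $\ell_Z$ is the sum of their squared losses. For every $n$, the fit is $T(n^{-1}\sum_iZ_i^TZ_i)$. Here $T$ is a continuous map of at most polynomial growth from positive semidefinite matrices to $\mathbb R^d$, and it does not depend on $n$.

Write $\Sigma$ and $\eta$ for the $xx^T$ and $xy$ blocks of such a matrix $Q$.

**Theorem 7.** *Under Assumptions A2, the procedure is i.i.d.-optimistic for every $n$ if and only if there is a monotone $M$ with $\eta-\Sigma\,T(Q)\in M(T(Q))$ for all $Q$.*

*Proof.* See Appendix D. ∎

Optimizers for neural networks accept nonconvex losses as well. Let $\Theta\subset\mathbb R^p$ be compact, and let $\mathcal L$ be the set of positive functions on $\Theta$ that extend smoothly to $\mathbb R^p$. Each $\ell\in\mathcal L$ is the squared loss of a smooth model, with prediction $\sqrt\ell$ and response $0$. We therefore identify observations with elements of $\mathcal L$. An *optimizer* is any map $T:\mathcal L\to\Theta$, with no regularity assumed.

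**Theorem 8.** *Fix $n$. The procedure $S\mapsto T(L_S)$ is i.i.d.-optimistic if and only if there is $\Omega:\Theta\to\mathbb R\cup\{\infty\}$, not identically $\infty$, such that $T(L)$ is a global minimizer of $L+\Omega$ for every $L\in\mathcal L$.*

*Proof.* See Appendix D. The proof is a reduction to results of Saks and Yu (2005) and Rochet (1987). ∎

For scalar responses, two familiar families can be settled directly. Put $\hat\Sigma=X^TX/n$ and $\hat\eta=X^T\mathbf y/n$.

**Proposition 9.** *Fix $n,d\ge1$.*

1. *A spectral filter $A(S)=\varphi(\hat\Sigma)\hat\eta$ is i.i.d.-optimistic if and only if, on $(0,\infty)$, either $\varphi\equiv0$ or $\varphi(\tau)=1/(\tau+\lambda)$ with $\lambda\ge0$.*
2. *Under a Gaussian likelihood with known variance and a prior with finite mean, the posterior mean is i.i.d.-optimistic if and only if the prior is Gaussian, possibly degenerate.*

*Proof.* See Appendix D. ∎

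Part 1 excludes early-stopped gradient descent, gradient flow, spectral cut-off and iterated ridge regression. Part 2 complements Gribonval (2011), who wrote the posterior mean in Gaussian denoising as a penalized least squares estimator. For a non-Gaussian prior, no single penalty serves all designs.

### 3.3 Gradient Training

The failure can be large. Consider the flow $\dot\theta=-\frac12\nabla L_S(\theta)$ for a model $f_\theta$ with squared loss, started at a fixed $\theta_0$ and stopped at time $t$.

**Theorem 10.**

1. *Let $x_a,x_b$ be inputs at which $f_\theta$ is $C^2$ in $\theta$ near $\theta_0$. Suppose that the two gradients at $\theta_0$ are neither parallel nor orthogonal, and let $k_{aa},k_{ab},k_{bb}$ be their inner products. For $n\ge4\max(1,k_{bb}/k_{aa})$ and every large $t$, there is an i.i.d. law with two atoms for which*
$$\mathrm{Err}T>\frac{n\,k_{aa}^2}{4k_{ab}^2}\,\mathrm{Err}R .$$
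2. *For every $K>1$ there are a time $t$ and a sequence of noiseless, correctly specified i.i.d. linear regression problems, with $|y|=1$ and $\theta_0=0$, such that*
$$\lim_{n\to\infty}\mathrm{Err}T>K\lim_{n\to\infty}\mathrm{Err}R>0 .$$

*Proof.* See Appendix E. ∎

The smoothness in part 1 holds for a ReLU network of any width and depth if no preactivation vanishes at the two inputs. So positivity itself fails for trained networks. The errors in part 1 are small and the law depends on $\theta_0$. Part 2 shows that the negative gap need not vanish as $n$ grows.

For convex losses, positivity survives on average over training time.

**Proposition 11.** *For convex $C^1$ losses and any finitely supported law of the sample, $\int_0^t\mathrm{Opt}(s)\,ds\ge\operatorname{tr}\operatorname{Var}(\theta_t)$.*

*Proof.* See Appendix E. ∎

## 4 Contribution and Discussion

### 4.1 Contributions

Under Assumptions A1, regularized least squares is the only kind of procedure whose training error is always optimistic. The regularizer need not be guessed: the proof recovers it from the fits to samples with a single nonzero observation. Theorems 7 and 8 give corresponding statements for i.i.d. data.

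These results delimit the use of optimism as a complexity measure. It has the sign of a complexity for penalized fits, including networks trained to a global minimum. Along a training trajectory it need not.

### 4.2 Future works

Theorem 3 does not treat discontinuous procedures such as subset selection, or procedures that depend on the order of the sample. We have not classified all full-batch procedures for i.i.d. data with scalar responses, since the proof of Theorem 7 uses the second response in one step. Randomized procedures also remain to be classified. By Proposition 11, gradient flow on a convex loss becomes optimistic when it is stopped at a uniformly random time.

## Appendix A. Proofs of Propositions 1 and 2

Write $\beta=A(S)$ and $\beta'=A(S')$. Since $S$ and $S'$ are exchangeable,
$$2\,\mathrm{Opt}=\mathbb E\big[L_S(\beta')-L_S(\beta)+L_{S'}(\beta)-L_{S'}(\beta')\big].\tag{A.1}$$
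For a penalized minimizer, adding the two optimality inequalities shows that the bracket is nonnegative.

For squared loss, let $h=\beta'-\beta$, and let $G,G'$ be the total scores of the two samples at their own fits. Then $n$ times the bracket equals
$$2(G'-G)\cdot h+\|Xh\|^2+\|X'h\|^2 .\tag{A.2}$$
This proves Proposition 1.

For Proposition 2, take a sample that is uniform on two samples differing in one entry. Its entries are independent, and (A.1) gives (2.1). Conversely, the $i$th term of $n\,\mathrm{Opt}$ is $\mathbb E(\ell_{z_i'}-\ell_{z_i})(A(S))$. By independence it is unchanged when $z_i$ and $z_i'$ are swapped. The average of the two versions is nonnegative by (2.1).

Finally, under the i.i.d. law $(1-p)\delta_z+p\delta_{z'}$, a sample with $j$ copies of $z'$ has gap $(p-j/n)(\ell_{z'}-\ell_z)(A(S))$. Let $\beta$ and $\beta'$ be the fits for $j=0$ and $j=1$. Then
$$\mathrm{Opt}=p\big[(\ell_{z'}-\ell_z)(\beta)-(\ell_{z'}-\ell_z)(\beta')\big]+O(p^2).$$
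Let $p\downarrow0$. ∎

## Appendix B. Proof of Theorem 3

Proposition 1 gives $2\Rightarrow3$, and $3\Rightarrow1$ is immediate. We prove $1\Rightarrow2$.

We use the following standard facts about a maximal monotone $M$ on $\mathbb R^d$ (Rockafellar and Wets, 1998, Chapter 12). Let $D$ be the interior of its domain.

- **(M1)** The graph of $M$ is closed and its values are convex.
- **(M2)** $D$ equals the interior of the convex hull of the domain. On $D$, the map $M$ is locally bounded and almost everywhere single-valued.
- **(M3)** A nonempty value $M(\beta)$ is bounded if and only if $\beta\in D$.
- **(M4)** Adding a continuous monotone map defined on all of $\mathbb R^d$ preserves maximality.

Throughout, $u$ denotes a unit vector and $o=(0,0)$ is the null observation.

### B.1 One observation

**Lemma 12.** *Let $B:\mathbb R^d\times\mathbb R\to\mathbb R^d$ be continuous, and suppose that (2.1) holds for all $z,z'$ with $\beta=B(z)$ and $\beta'=B(z')$.*

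1. *If $B(z)=\beta$ and $g_{z'}(\beta)=g_z(\beta)$, then $B(z')=\beta$.*
2. *The set $M=\{(B(z),g_z(B(z))):z\}$ is maximal monotone.*
3. *If $d\ge2$, then $\{\beta:M(\beta)\cap\mathbb Ru\ne\emptyset\}$ has measure zero for each $u$.*

*Proof.* Let $z=(su,y)$ with $s\ne0$, let $\beta=B(z)$, and write $g_z(\beta)=tu$. For $s'\ne0$, the observation $z_{s'}=(s'u,\ s'u\cdot\beta+t/s')$ has the same score at $\beta$. We have $z_s=z$ and
$$\ell_{z_{s'}}(\beta+h)=t^2/s'^2-2t\,u\cdot h+s'^2(u\cdot h)^2 .$$

*Step 1: $|s'|>|s|$.* Put $h=B(z_{s'})-\beta$. By (2.1), $(s'^2-s^2)(u\cdot h)^2\le0$, so $u\cdot h=0$.

Now replace the input $s'u$ by $s'u+\epsilon w$, keeping the residual at $\beta$ equal to $t/s'$. The fit becomes $\beta+h_\epsilon$, with $h_\epsilon\to h$ as $\epsilon\to0$. Comparing with $z$ in (2.1) gives
$$(s'^2-s^2)(u\cdot h_\epsilon)^2+\epsilon^2(w\cdot h_\epsilon)^2\le2\epsilon\,(w\cdot h_\epsilon)\,(t/s'-s'u\cdot h_\epsilon).$$
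The right side is nonnegative for both signs of $\epsilon$. Hence $t\,(w\cdot h)=0$ for every $w$. If $t\ne0$, then $h=0$.

*Step 2: $0<|s'|<|s|$.* For $y'\in\mathbb R$, put $v(y')=u\cdot B(s'u,y')$. By (2.1), $s'v(y')$ is nondecreasing in $y'$. Consider the observation with input $su$ that has the same score as $(s'u,y')$ at $B(s'u,y')$. Its response is
$$\frac{s'}{s}\Big[y'+\Big(\frac{s^2}{s'^2}-1\Big)s'v(y')\Big].$$
This continuous function of $y'$ is onto $\mathbb R$, so it equals $y$ for some $y'$.

Apply Step 1 starting from $(s'u,y')$. It gives $v(y')=u\cdot\beta$, and therefore $(s'u,y')=z_{s'}$. It also gives $B(z_{s'})=\beta$ if $t\ne0$. The case $s'=-s$ follows by passing through a third value. This proves part 1 for nonzero scores.

*Step 3: zero scores.* Put $\beta_0=B(o)$. If $t=0$ above, then letting $s'\to0$ in Step 2 gives $u\cdot\beta=u\cdot\beta_0$. So for each $x\ne0$, at most one response gives zero score at its own fit. The observations with nonzero score at their own fit are therefore dense.

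Let $z$ be any observation with $g_z(B(z))=0$. Approximate it by observations with nonzero scores $g_k\to0$. By Steps 1 and 2, each can be replaced, without changing its fit, by one whose input and residual both have size $\|g_k\|^{1/2}$. These replacements converge to $o$. Hence $B(z)=\beta_0$.

Conversely, suppose $g_z(\beta_0)=0$. Either $x=0$, or $\ell_z(\beta_0)=0$ and comparison with $o$ in (2.1) gives $\ell_z(B(z))=0$. In both cases $g_z(B(z))=0$, so $B(z)=\beta_0$. This completes part 1.

*Step 4: monotonicity and maximality.* By part 1, any two points of $M$ can be represented by observations with arbitrarily small inputs. Inequality (2.1), written in the form (A.2), then shows that $M$ is monotone.

Suppose that $M\cup\{(\beta,g)\}$ is monotone. Write $g=rx$. Put $x_\epsilon=x+\epsilon w$ and $h_\epsilon=B(x_\epsilon,\ x_\epsilon\cdot\beta+r)-\beta$. The score of this observation at its fit is $(r-x_\epsilon\cdot h_\epsilon)x_\epsilon$, so monotonicity gives
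$$\epsilon r\,(w\cdot h_\epsilon)\ge(x_\epsilon\cdot h_\epsilon)^2 .$$
If $g\ne0$, using both signs of $\epsilon$ gives $h_0=0$, so $(\beta,g)\in M$.

If $g=0$, take $r=\epsilon=0$ and any $x$. Then $x\cdot h_0=0$, so the score at the fit is zero and the fit is $\beta_0$. Thus $x\cdot(\beta_0-\beta)=0$ for all $x$, and again $(\beta,g)\in M$.

*Step 5: part 3.* The pairs $(c,t)=(u\cdot\beta,t)$ with $tu\in M(\beta)$ form a monotone subset of $\mathbb R^2$. All but countably many $c$ therefore occur with at most one $t$. By part 1, the pair determines $\beta=B(u,c+t)$. So the set in question is $\sigma$-compact and meets almost every hyperplane $\{u\cdot\beta=c\}$ in at most one point. Apply Fubini's theorem. ∎

### B.2 Two observations

By Proposition 2, Lemma 12 applies to each entry of $A$. This proves the theorem for $n=1$. Let $n\ge2$ and fix $z_3,\dots,z_n$.

Let $\mathcal R$ be the set of triples $(\beta,g_1,g_2)$ such that $A(z_1,z_2,\dots)=\beta$ for some $z_1,z_2$ with scores $g_1,g_2$ at $\beta$. By Lemma 12, "some" can be replaced by "all". The set $\mathcal R$ is symmetric in $g_1$ and $g_2$. It is closed, because the observation with input $g/\|g\|^{1/2}$ and residual $\|g\|^{1/2}$ at $\beta$, taken to be $o$ when $g=0$, depends continuously on $(\beta,g)$.

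Let $M_z$ be the operator of Lemma 12 for $B=A(\cdot,z,z_3,\dots,z_n)$, and let $D_z$ be the interior of its domain. Then
$$g\in M_z(\beta)\iff(\beta,g,g_z(\beta))\in\mathcal R.\tag{B.1}$$

We need one continuity property.

**(C)** *If $\beta\in D_z$ and $z_k\to z$, then for large $k$ we have $\beta\in D_{z_k}$, and the sets $M_{z_k}(\beta)$ are uniformly bounded.*

Indeed, $\beta$ is interior to the convex hull of finitely many fits $A(z^j,z,\dots)$. The fits $\beta_k^j=A(z^j,z_k,\dots)$ and the scores $g^j_k=g_{z^j}(\beta^j_k)$ converge as $k\to\infty$. The first claim follows from (M2). The inequalities $(q-g_k^j)\cdot(\beta-\beta_k^j)\ge0$ then bound every $q\in M_{z_k}(\beta)$.

The next lemma says that changing one score along its own direction can be offset only along that direction.

**Lemma 13.** *Let the input of $z$ lie in $\mathbb Ru$, and let $\beta\in D_z$. If $(\beta,g,tu)\in\mathcal R$, then the line $g+\mathbb Ru$ meets $M_z(\beta)$.*

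*Proof.* Write $g_z(\beta)=t_0u$. The case $t=t_0$ is (B.1). Otherwise, reversing $u$ if necessary, assume $t>t_0$.

Take $v$ with $u\cdot v>0$. For small $\epsilon>0$, put $\beta'=\beta+\epsilon v\in D_z$ and choose $g'\in M_z(\beta')$. We have $g_z(\beta')=t'u$ with $t'\le t_0<t$.

There is a single observation $z^*$ with score $tu$ at $\beta$ and score $t'u$ at $\beta'$. Its input is $su$, where $s^2=(t-t')/(\epsilon\,u\cdot v)$. By (B.1), both $(\beta,g)$ and $(\beta',g')$ belong to $M_{z^*}$. Hence $(g'-g)\cdot v\ge0$. Letting $\epsilon\downarrow0$ and using (M1) and (M2), we obtain
$$\max_{q\in M_z(\beta)}(q-g)\cdot v\ge0\qquad\text{whenever }u\cdot v>0 .$$
If the line missed the compact convex set $M_z(\beta)$, separation would make this maximum negative for some $v\perp u$. It would remain negative for $v+\delta u$ with small $\delta>0$, a contradiction. ∎

Next we show that one observation cannot change the region that another can reach.

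**Lemma 14.** *$D_z=D_o$ for every $z$.*

*Proof.* Let $z$ and $z'$ have inputs in $\mathbb Ru$, possibly zero. Since $D_z$ and $D_{z'}$ are open and convex, it suffices to show that almost every $\beta\in D_z$ lies in $D_{z'}$. By (M2) and part 3 of Lemma 12, we may assume that $M_z(\beta)=\{q\}$ with $q\notin\mathbb Ru$.

Take $K$ larger than $\|g_z(\beta)\|$ and $\|g_{z'}(\beta)\|$, and put
$$\Gamma=\{(g,t):|t|\le K,\ (\beta,g,tu)\in\mathcal R\}.$$
This set is closed and nonempty. By Lemma 13, $g\in q+\mathbb Ru$ on $\Gamma$.

We claim that $\Gamma$ is bounded. Otherwise there are $(g_k,t_k)\in\Gamma$ with $\|g_k\|\to\infty$. With suitable signs, $u_k=\pm g_k/\|g_k\|$ converges to $u$. Choose $z_k\to z$ with inputs in $\mathbb Ru_k$. By symmetry, $(\beta,t_ku,g_k)\in\mathcal R$. Lemma 13 and (C) give a bounded sequence
$$t_ku+\alpha_ku_k\in M_{z_k}(\beta).$$
Any limit point lies in $\mathbb Ru$. It also lies in $M_z(\beta)$, because $\mathcal R$ is closed. This contradicts $q\notin\mathbb Ru$.

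The projection $I$ of $\Gamma$ onto the $t$-axis is therefore closed. Put $z^t=(u,u\cdot\beta+t)$. For $t\in I$, the set $M_{z^t}(\beta)$ is nonempty and bounded, so $\beta\in D_{z^t}$ by (M3). By (C), $I$ is relatively open in $[-K,K]$. Hence $I=[-K,K]$.

It follows that $M_{z'}(\beta)$ is nonempty and bounded. By (M3), $\beta\in D_{z'}$. ∎

**Lemma 15.** *If $D_o\ne\emptyset$, then $(\beta,g_1,g_2)\in\mathcal R$ if and only if $g_1+g_2\in M_o(\beta)$.*

*Proof.* By (B.1), we must show that $M_z$ equals $N=M_o-g_z$ for each $z$. By (M4) and Lemma 14, both operators are maximal monotone, and both domains have interior $D_o$.

Let the input of $z$ lie in $\mathbb Ru$. For almost every $\beta\in D_o$ we have $M_o(\beta)=\{m\}$ and $M_z(\beta)=\{q\}$, with $q\notin\mathbb Ru$. Write $g_z(\beta)=tu$. Both $(\beta,q,tu)$ and $(\beta,tu,q)$ lie in $\mathcal R$. The input of $o$ lies on every line through the origin, so Lemma 13 for $o$ applies to both triples:
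$$m\in(q+\mathbb Ru)\cap(tu+\mathbb Rq)=\{q+tu\}.$$
Thus $M_z$ and $N$ have a common value at each point of a dense subset of $D_o$.

Take $(\beta_1,q_1)\in M_z$ and $(\beta_2,q_2)\in N$, and fix a closed ball in $D_o$. For $0<\epsilon<1$, choose $\beta_3$ in this ball so that
$$\gamma=\tfrac{1-\epsilon}2(\beta_1+\beta_2)+\epsilon\beta_3$$
lies in the dense subset. Let $q$ be the common value at $\gamma$, and let $q_3\in N(\beta_3)$.

Add the three inequalities $(q_j-q)\cdot(\beta_j-\gamma)\ge0$ with weights $\frac{1-\epsilon}2,\frac{1-\epsilon}2,\epsilon$. The terms containing $q$ cancel. Since $q_3$ is bounded, letting $\epsilon\downarrow0$ gives $(q_1-q_2)\cdot(\beta_1-\beta_2)\ge0$. So $M_z\cup N$ is monotone, and maximality gives $M_z=N$. ∎

### B.3 Conclusion

By Lemma 14 and permutation invariance, the interior of $\{A(z_1,\dots,z_n):z_1\}$ does not depend on $z_2,\dots,z_n$. By A1 and (M2), it is nonempty. So Lemma 15 applies for every choice of the other entries.

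The lemma says that the truth of the statement $A(S)=\beta$ is unchanged if two entries are replaced by $o$ and one observation whose score at $\beta$ is the sum of theirs. After $n-1$ such replacements,
$$A(S)=\beta\iff\sum_{i=1}^ng_{z_i}(\beta)\in M(\beta),$$
where $M$ is the operator of Lemma 12 for $A(\cdot,o,\dots,o)$. ∎

## Appendix C. Proof of Corollary 4

Let $B=A(\cdot,o,\dots,o)$. Every orthogonal map fixing $x$ fixes $B(x,y)$, so $B(x,y)\in\mathbb Rx$. Hence
$$M=\{(\rho u,tu):(\rho,t)\in m,\ \|u\|=1\}$$
for a set $m=-m\subset\mathbb R^2$. By Lemma 12 in dimension one, $m$ is maximal monotone. It is therefore the subdifferential of an even closed convex function $\omega$.

For $t\in\partial\omega(\rho)$ and any $\beta$,
$$\omega(\|\beta\|)\ge\omega(u\cdot\beta)\ge\omega(\rho)+tu\cdot(\beta-\rho u).$$
By maximality, $M$ is the subdifferential of $\omega(\|\cdot\|)$. This proves the first claim.

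For the second, fix the design $x_1=u$ and $x_2=\dots=x_n=0$. The first fitted value is the 1-Lipschitz function $v(y_1)=(\mathrm{id}+\partial\omega)^{-1}(y_1)$. If $y_1\sim N(\mu,\sigma^2)$, Stein's identity gives
$$\mathrm{Opt}=\frac2n\operatorname{Cov}(y_1,v(y_1))=\frac{2\sigma^2}n\,\mathbb E\,v'(y_1).$$
This does not depend on $\mu$, and Gaussian convolution is injective on bounded functions. Since $v$ is odd, $v(y)=\kappa y$ for some $\kappa\in[0,1]$.

Assumptions A1 exclude $\kappa=0$, and Step 3 of Lemma 12 excludes $\kappa=1$. Thus $M(\beta)=(\kappa^{-1}-1)\beta$. ∎

## Appendix D. Proofs for Section 3.2

In Theorems 7 and 8 and Proposition 9, sufficiency follows from Proposition 1, after stacking rows in the bivariate case. We prove necessity.

### D.1 Proof of Proposition 6

Let $A_0(S)$ minimize $F_S(\beta)=L_S(\beta)+\|\beta\|^2$. Let $S^*$ have a common nonzero input and distinct responses, none equal to their mean.

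Choose small disjoint balls $U_i$ around the entries of $S^*$, and let $\mathcal U$ be the set of samples with one entry in each ball. For some $c>0$, we have $\|A_0(S)-A_0(\tilde S)\|\ge2c$ whenever $S\in\mathcal U$ and $\tilde S\in U_i^n$ for some $i$.

Put $A=A_0+\epsilon\phi$, where $\phi$ is continuous, permutation-invariant, supported in $\mathcal U$ and nonzero at $S^*$. Then $A$ satisfies A1.

For an i.i.d. law, let $\beta^*$ minimize $F=\mathbb EF_S$. Then
$$\mathrm{Opt}=\mathbb E[F(A)-F(\beta^*)]+\mathbb E[F_S(\beta^*)-F_S(A)]\ge\mathbb E\|A_0-\beta^*\|^2-C\epsilon^2\,\mathbb P(\mathcal U),$$
where $C$ does not depend on the law. The most probable ball satisfies $\mathbb P(U_i^n)\ge\mathbb P(\mathcal U)/n!$. Also, $\|A_0-\beta^*\|\ge c$ throughout $\mathcal U$ or throughout $U_i^n$. Hence $\mathrm{Opt}\ge0$ once $C\epsilon^2\le c^2/n!$.

Finally, replace one entry of $S^*$ by a distant observation with the same score at $A(S^*)$. If $A$ had the form (1.1), Lemma 12 would leave the fit unchanged. But the new sample is fitted by ridge regression. So $A(S^*)$ would solve the ridge equation for $S^*$, contradicting $\phi(S^*)\ne0$. ∎

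### D.2 Proof of Theorem 7

Fix $Q\succeq0$ and an observation $Z$. Choose a finitely supported law $P_0$ with second moment $Q$, and sample from
$$(1-\kappa/n)P_0+(\kappa/n)\,\delta_{\sqrt n\,Z}.$$
The number of draws from the second component converges to $J\sim\mathrm{Poisson}(\kappa)$, with all moments bounded. By the law of large numbers and polynomial growth,
$$0\le\lim_n\mathrm{Opt}=\mathbb E\big[(\kappa-J)\,\ell_Z(T(Q+JZ^TZ))\big].$$
Dividing by $\kappa$ and letting $\kappa\downarrow0$ gives
$$\ell_Z(T(Q+Z^TZ))\le\ell_Z(T(Q)).\tag{D.1}$$

We apply (D.1) three times, each time letting $\epsilon\to0$.

* Take one nonzero row $(\epsilon w,c)$ with $c\ne0$. Using both signs of $\epsilon$ shows that adding $c^2$ to the $yy$ entry of $Q$ leaves $T$ unchanged. For $\Sigma\succ0$ we may therefore write $T(\Sigma,\eta)$, with $\eta$ arbitrary.
* Take one nonzero row $(\epsilon w,1/\epsilon)$. This gives $w\cdot[T(\Sigma,\eta+w)-T(\Sigma,\eta)]\ge0$. So $T(\Sigma,\cdot)$ is monotone.
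* Let $\beta=T(\Sigma,\eta)$, and take the rows $(x,x\cdot\beta)$ and $(\epsilon w,\epsilon w\cdot\beta)$. The right side of (D.1) vanishes, so the new fit $\beta'$ satisfies $w\cdot\beta'=w\cdot\beta$. Since $w$ is arbitrary, $T(\Sigma+xx^T,\eta+xx^T\beta)=\beta$.

Iterating the last identity gives $T(\Sigma+N,\eta+N\beta)=\beta$ for every $N\succeq0$.

Now take any $\Sigma\succ\delta I\succ0$ and any $\eta$, and put $N=\Sigma-\delta I$. The map $\eta_0\mapsto N^{-1}\eta_0+T(\delta I,\eta_0)$ is continuous and strongly monotone, so it is onto by Minty's theorem. Hence $\eta=\eta_0+N\,T(\delta I,\eta_0)$ for some $\eta_0$. With $\beta=T(\Sigma,\eta)$ and $G=\eta-\Sigma\beta$, it follows that
$$\beta=T(\delta I,\ G+\delta\beta).$$
For two such pairs, monotonicity of $T(\delta I,\cdot)$ gives $(G-G')\cdot(\beta-\beta')\ge-\delta\|\beta-\beta'\|^2$. Let $\delta\downarrow0$, and extend to singular $\Sigma$ by continuity. The pairs $(\beta,G)$ form the required monotone set. ∎

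### D.3 Proof of Theorem 8

Apply part 2 of Proposition 2 to the observations $L$ and $L+n(L'-L)$. When the latter is positive, we obtain
$$(L'-L)(T(L'))\le(L'-L)(T(L)).\tag{D.2}$$
Subdividing the segment from $L$ to $L'$ extends (D.2) to all pairs in $\mathcal L$.

Take $L_1,\dots,L_k\in\mathcal L$, and put $a_i=T(L_i)$ and $a_{k+1}=a_1$. We claim that
$$\sum_{i=1}^k\big[L_i(a_{i+1})-L_i(a_i)\big]\ge0.\tag{D.3}$$

We use the theorem of Saks and Yu (2005). Let $j$ map a convex subset of $\mathbb R^r$ to $\{1,\dots,r\}$, and suppose that $(\kappa'-\kappa)_{j(\kappa')}\le(\kappa'-\kappa)_{j(\kappa)}$ for all $\kappa,\kappa'$. Then $\sum_i[\kappa^i_{j(\kappa^{i+1})}-\kappa^i_{j(\kappa^i)}]\ge0$ along every finite cycle.

Let $b_1,\dots,b_r$ be the distinct points among the $a_i$. Choose smooth functions $\phi_j$ equal to one near $b_j$ and zero near the other points, and put $\psi(\theta)=\prod_j\|\theta-b_j\|^2$. Fix a bounded open cube containing all the vectors $(L_i(b_j))_j$. For $\kappa$ in this cube, define
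$$L^\kappa=C+\sum_j\kappa_j\phi_j+K\psi,$$
where $C$ is fixed so that $L^\kappa>0$ for all such $\kappa$ and all $K\ge0$.

Comparing $L^\kappa$ with $L_1$ in (D.2) bounds $K\psi(T(L^\kappa))$ uniformly. As $K\to\infty$, the point $T(L^\kappa)$ is therefore within $o(1)$ of some $b_{j(\kappa)}$, uniformly in $\kappa$. For large $K$, (D.2) shows that $j(\cdot)$ satisfies the hypothesis of Saks and Yu.

Let $\kappa^i$ be the vector $(L_i(b_j))_j$ with a small $\epsilon>0$ subtracted from the coordinate of $a_i$. By (D.2),
$$(L^{\kappa^i}-L_i)(T(L^{\kappa^i}))\le C-\epsilon.$$
Within distance $o(1)$ of any $b_j\ne a_i$, this function is at least $C-o(1)$. So $b_{j(\kappa^i)}=a_i$ for large $K$. The cyclic inequality for $\kappa^1,\dots,\kappa^k$, followed by $\epsilon\downarrow0$, gives (D.3).

Following Rochet (1987), fix $L_0\in\mathcal L$ and define
$$\Omega(\theta)=\sup\sum_{i=0}^k\big[L_i(a_i)-L_i(a_{i+1})\big].$$
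The supremum is over finite chains starting from $L_0$, with $a_i=T(L_i)$ for $i\le k$ and $a_{k+1}=\theta$. Then $\Omega>-\infty$, and (D.3) gives $\Omega(a_0)=0$. Appending $L$ to a chain gives
$$\Omega(\theta)\ge\Omega(T(L))+L(T(L))-L(\theta)\qquad\text{for all }\theta\in\Theta.$$
This says that $T(L)$ minimizes $L+\Omega$. ∎

### D.4 Proof of Proposition 9

Start from a constant sample with input in $\mathbb Ru$. Write $\hat\Sigma=\tau uu^T$ and $\hat\eta=bu$, where $\tau>0$ and $b$ are arbitrary. Put $m=u\cdot A(S)$.

Replace one entry by an observation with a longer input on the same line and the same score at $A(S)$. The new sample has parameters $(\tau+h,\ b+hm)$, where $h>0$ is arbitrary. By part 2 of Proposition 2 and the first computation in Step 1 of Lemma 12, the value $m$ is unchanged.

For a spectral filter, taking $b=1$ gives
$$\varphi(\tau+h)\,\big(1+h\varphi(\tau)\big)=\varphi(\tau).$$
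So either $\varphi\equiv0$, or $\varphi$ never vanishes and $1/\varphi(\tau)-\tau$ is a constant $\lambda$. Finiteness of $\varphi$ on $(0,\infty)$ forces $\lambda\ge0$.

For a posterior mean, absorb the factor $n/\sigma^2$ into $\tau$, $b$ and $h$. Let $\pi_u$ be the prior law of $v=u\cdot\beta$. Its posterior law is proportional to $e^{bv-\tau v^2/2}\pi_u(dv)$ and has mean $m$.

Differentiating the invariance at $h=0$ shows that the third central moment of this law vanishes for every $b$. The log-Laplace transform of $e^{-\tau v^2/2}\pi_u(dv)$ is therefore a polynomial of degree at most two. Since $\pi_u$ is a probability measure, it is Gaussian or a point mass. This holds for every $u$, so the prior is Gaussian. ∎

## Appendix E. Proofs for Section 3.3

### E.1 Proof of Theorem 10

*Part 1.* Give $x_b$ probability $p$ and $x_a$ probability $1-p$. Use the responses $f_{\theta_0}(x_a)+\epsilon k_{aa}$ and $f_{\theta_0}(x_b)+\epsilon k_{ab}$.

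Consider a sample with $j$ copies of $x_b$. By smooth dependence of the flow on $\epsilon$, its two residuals at a fixed time, divided by $\epsilon$, converge as $\epsilon\to0$ to the solution of
$$\dot r=-\begin{pmatrix}k_{aa}&k_{ab}\\k_{ab}&k_{bb}\end{pmatrix}\begin{pmatrix}1-j/n&0\\0&j/n\end{pmatrix}r,\qquad r(0)=\begin{pmatrix}k_{aa}\\k_{ab}\end{pmatrix}.$$
It suffices to prove the strict inequality for this linear system. Its solutions are bounded for $t\ge0$. For $j=0$ we have $r(t)=e^{-k_{aa}t}r(0)$.

For $j=1$, the matrix product has distinct positive eigenvalues. The smaller one satisfies $\lambda\le k_{bb}/n\le k_{aa}/4$. Since $k_{ab}\ne0$, the vector $r(0)$ is not an eigenvector. Hence $r(t)=e^{-\lambda t}(\rho+o(1))$ as $t\to\infty$, where $\rho\ne0$ satisfies
$$\big((1-1/n)k_{aa}-\lambda\big)\rho_a+k_{ab}\rho_b/n=0 .$$
In particular, $|\rho_b|\ge nk_{aa}|\rho_a|/(2|k_{ab}|)>0$.

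Set $p=e^{-k_{aa}t}$. Samples with $j\ne1$ contribute $O(p^2)=o(pe^{-2\lambda t})$ to both errors. Therefore, as $t\to\infty$,
$$\frac{\mathrm{Err}T}{\mathrm{Err}R}\longrightarrow1-\frac1n+\frac{\rho_b^2}{n\rho_a^2}>\frac{nk_{aa}^2}{4k_{ab}^2}.$$
Fix any large $t$, and then take $\epsilon$ small.

*Part 2.* Let $y=1$ and $x=e_0+\sqrt{n/2}\,\xi e_J$. Here the $e_j$ are orthonormal, $\xi\sim\mathrm{Bernoulli}(p)$ with $0<p\le1/4$, and $J$ is independent and uniform on $\{1,\dots,n^3\}$. Thus $y=x\cdot e_0$.

With probability at least $1-1/n$, the sampled indices are distinct. The training points with $\xi=0$ and $\xi=1$ then have common residuals $r_0$ and $r_1$. With $\hat p$ the sample mean of $\xi$, these satisfy
$$\dot r=-\begin{pmatrix}1-\hat p&\hat p\\1-\hat p&\hat p+\frac12\end{pmatrix}r,\qquad r(0)=\begin{pmatrix}1\\1\end{pmatrix}.$$

On every sample, the training error is at most one and $\|\theta_t\|^2\le t\int_0^t\|\dot\theta\|^2\le t$. A fresh point has residual $r_0-\sqrt{n/2}\,\xi\,(e_J\cdot\theta_t)$, and the last term has mean square at most $t/n^2$. By bounded convergence,
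$$\mathrm{Err}T\to(1-p)r_0(t)^2+p\,r_1(t)^2,\qquad\mathrm{Err}R\to r_0(t)^2,$$
where $r$ now solves the system with $\hat p=p$.

The characteristic polynomial of the displayed matrix takes the value $-p/2$ at $1/2$. So its eigenvalues are distinct, and the smaller one satisfies $\lambda<1/2$. The vector $(1,1)$ is not an eigenvector. Consequently, as $t\to\infty$,
$$\Big|\frac{r_1(t)}{r_0(t)}\Big|\to\frac{1-p-\lambda}p>\frac1{4p}.$$
For large $t$, the ratio of the two limiting errors exceeds $1/(16p)$. Take $p=1/(16K)$. ∎

### E.2 Proof of Proposition 11

Let $\theta_s$ and $\theta'_s$ be the flows for $S$ and $S'$. Convexity gives
$$L_S(\theta_s')-L_S(\theta_s)\ge2\,\dot\theta_s\cdot(\theta_s-\theta_s').$$
Add the same inequality with the samples exchanged. By (A.1),
$$2\,\mathrm{Opt}(s)\ge\frac d{ds}\,\mathbb E\|\theta_s-\theta_s'\|^2=2\,\frac d{ds}\operatorname{tr}\operatorname{Var}(\theta_s).$$
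Integrating from $0$ to $t$ proves the claim. ∎
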